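# Robust linear semi-infinite duality with regular scenarios: sharp bounds on the gap

Claude

*Autonomous unpublished manuscript*

**Abstract** Robust duality for an uncertain linear semi-infinite program allows a scenario to change arbitrarily from one index to the next. We determine how much of this duality survives when scenarios must obey a prescribed modulus of continuity, a restriction that leaves the robust counterpart unchanged. We consider affine uncertainty with a convex perturbation set, constraints indexed by a Euclidean ball, bounded variables and a Slater point, and we measure the largest duality gap over objectives of norm at most one. For nondegenerate data with Lipschitz gradients, we bound this gap in terms of the chords of the perturbation set that lie near its boundary. For every perturbation set of dimension at least two, we construct one polynomial instance that attains the bound, up to constants, for all sufficiently large concave moduli. Consequently, uniformly Lipschitz scenarios suffice for all such data if and only if the set is strongly convex. For Hölder data, we find the optimal exponent of the gap over the class of $p$-uniformly convex perturbation sets.

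**Keywords** Robust optimization · Semi-infinite linear programming · Robust duality · Duality gap · Uniform convexity

**Mathematics Subject Classification** 90C34 · 90C17 · 90C46 · 52A20

## 1 Introduction

The principle "primal worst equals dual best" of Beck and Ben-Tal [2] says that the value of a robust program is already attained in a single scenario. Goberna, Jeyakumar, Li and López [9] established it for linear semi-infinite programming (SIP). Their scenarios are arbitrary selections of the uncertainty sets. When the index represents time or position, however, perturbations at nearby indices are usually close. The present work asks how regular the worst-case scenarios can be made, and what is lost when more regularity is demanded.

Let $T$ be the closed Euclidean unit ball of $\mathbb R^k$, and let $Z\subset\mathbb R^q$ be a *convex body*, that is, a compact convex set with nonempty interior. Consider

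$$
\begin{array}{lll}
(USP)&\inf&\langle c,x\rangle\\
&\text{s.t.}&\langle a_t(z(t)),x\rangle\ge b_t(z(t)),\quad t\in T,\\
&&x\in X,
\end{array}
$$

where $z:T\to Z$ is the *scenario*. The polytope $X\subset\mathbb R^n$ is described by finitely many deterministic constraints. The remaining data are affinely parameterized [3],

$$
(a_t(z),b_t(z))=(a_t^0,b_t^0)+\sum_{j=1}^q z_j(a_t^j,b_t^j),
$$

with coefficients continuous in $t$. We assume throughout that some $x_0\in\operatorname{int}X$ satisfies $\langle a_t(z),x_0\rangle>b_t(z)$ on $T\times Z$. Constraint data with these properties will be called an *instance*.

The robust counterpart $(RSP)$ imposes the constraints for all $(t,z)\in T\times Z$. Let $F$ be its feasible set and $v(c)$ its value. Every instance satisfies the hypotheses of [9, Corollary 1], so robust duality holds for all objectives when all scenarios are admitted.

A *modulus* is a nonzero, continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. The main examples are $\omega_{L,\sigma}(d)=Ld^\sigma$ with $0<\sigma\le1$. Put

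$$
\mathcal Z_\omega=\{z:T\to Z:\ \|z(t)-z(s)\|\le\omega(\|t-s\|)\ \text{for all }s,t\in T\}.
$$

This convex compact family contains the constant scenarios, so it produces the same robust counterpart. Let $(ODP_\omega)$ be the optimistic dual restricted to it: the Lagrangian dual objective is maximized over the multipliers and over $z\in\mathcal Z_\omega$. We study the *gap*

$$
\Gamma(\omega)=\sup_{\|c\|\le1}\big[\inf(RSP)-\sup(ODP_\omega)\big].
$$

To see that the restriction matters, take $T=Z=[-1,1]$ and

$$
\inf\{\tau-\delta^2y_2-\delta y_3:\ \tau\ge y_1t+y_2t^2+y_3t\,z(t)\ (t\in T),\ |y_j|\le1,\ |\tau|\le4\}.
$$

The origin is robustly feasible, and averaging the constraints at $(t,z)=\pm(\delta,1)$ shows that the robust value is $0$. Let $L\ge1$ and $\delta=1/(2L)$. In any $L$-Lipschitz scenario, the point $y=(-z(0)/L,-1,1/L)$, $\tau=0$ is feasible and has value $-1/(4L^2)$. Thus no Lipschitz constant serves all objectives.

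Our contributions are the following.

First, for nondegenerate data with Lipschitz gradients, we show that the worst gap is governed by the square of a length $\ell_Z(\omega)$, defined in (2) from the geometry of $Z$. Theorem 1(i) gives the upper bound. For each convex body of dimension at least two, Theorem 2 gives a matching polynomial instance. In that class of data, equicontinuous scenarios always suffice exactly when $Z$ is strictly convex, and uniformly Lipschitz scenarios exactly when $Z$ is strongly convex.

Second, we determine the effect of the smoothness $\alpha\in(0,2]$ of nondegenerate data when $Z$ is $p$-uniformly convex, $2\le p\le\infty$. Let $p'$ be the conjugate exponent and

$$
\kappa=\begin{cases}\alpha p',&0<\alpha\le1,\\ p',&1\le\alpha\le p',\\ \alpha,&p'\le\alpha\le2.\end{cases}\tag{1}
$$

Uniformly $\sigma$-Hölder scenarios suffice when $\sigma\le\kappa/p$. For larger $\sigma\le 1$ the gap is $O(L^{-\kappa/(\sigma-\kappa/p)})$, and Theorem 3 attains this order with seven variables and the planar $\ell_p$ ball. In particular, raising the smoothness from $1$ to $p'$ does not improve the exponent.

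Abstract conditions for robust duality appear in [7,8,11,16]. I know of no earlier quantitative result on the regularity of worst-case scenarios. The loss caused by coupling the uncertainty across constraints is studied in adjustable robust optimization [4,5], for finitely many constraints. The closest rates are those of Still [14], who obtained first- and second-order error bounds for discretizing the index set. Our upper bounds use the same principle of passing to a net that respects the boundary, together with the classical stability of support points of uniformly convex sets [1,13,15]. Discretization bounds do not give our lower bounds, because here every index remains available and the scenario may be adapted to the objective.

Section 2 proves the upper bounds and Section 3 constructs the extremal instances. Section 4 gives the consequences for robust moment cones and Farkas' lemma. Section 5 concludes.

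## 2 Robust duality with regular scenarios

Norms are Euclidean unless indicated. The letters $C,C_1,\dots$ denote positive constants that may depend on the instance and on $\alpha,p,\sigma$, but never on $c,\omega,L$ or the mesh size $h$. Every modulus satisfies $\omega(\lambda d)\le\lambda\omega(d)$ for $\lambda\ge1$.

A function is *$\alpha$-smooth* if it is $\alpha$-Hölder, when $0<\alpha\le1$, or has an $(\alpha-1)$-Hölder gradient, when $1<\alpha\le2$. An instance is $\alpha$-smooth if its coefficients are. We set $\beta=\min\{\alpha,1\}$, so that $\kappa=\max\{\alpha,\beta p'\}$.

Write the slack of a constraint as

$$
r(t,z,x)=\langle a_t(z),x\rangle-b_t(z)=r(t,0,x)-\langle\xi(t,x),z\rangle .
$$

The instance is *nondegenerate* if $\xi(t,x)\ne0$ on $T\times F$. This means that the perturbation affects every uncertain constraint at every robustly feasible point. It holds, for example, when all the uncertainty sets have interior points in $\mathbb R^{n+1}$.

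The geometry of $Z$ enters through

$$
w_Z(\varepsilon)=\max\Big\{\|z-z'\|:\ z,z'\in Z,\ \operatorname{dist}\Big(\frac{z+z'}2,\operatorname{bd}Z\Big)\le\varepsilon\Big\},
$$

which is the generalized inverse of the modulus of convexity [13]. By compactness, $Z$ is strictly convex if and only if $w_Z(\varepsilon)\to0$ as $\varepsilon\to0$. We call $Z$ *$p$-uniformly convex* if $w_Z(\varepsilon)\le C\varepsilon^{1/p}$, and *strongly convex* if this holds with $p=2$. Every convex body qualifies for $p=\infty$, and $\ell_p$ balls qualify for $2\le p<\infty$ by Clarkson's inequality [6]. Define

$$
\ell_Z(\omega)=\sup\{d\in(0,1]:\ \omega(d)\le w_Z(d^2)\},\qquad\sup\emptyset=0.\tag{2}
$$

We use the following standard result [10, Theorem 5.3 and Chapter 8]. A linear SIP problem with compact index set, continuous coefficients, a Slater point and finite value has no duality gap, and its dual has a finitely supported optimal solution.

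Let $v_z(c)$ be the value of $(USP)$ in a continuous scenario $z$. If $z'$ is uniformly $\varepsilon$-close to $z$, a point feasible for $z$ becomes feasible for $z'$ after moving a fraction $O(\varepsilon)$ of the way to $x_0$. Hence $v_z(c)$ is continuous in $z$. The duality result and the Arzelà–Ascoli theorem now give

$$
\max(ODP_\omega)=\max_{z\in\mathcal Z_\omega}v_z(c),\qquad 0\le\Gamma(\omega)\le\operatorname{diam}X.\tag{3}
$$

Apply the same result to $(RSP)$ with $\|c\|\le1$. We obtain finitely many $(t_i,z_i)\in T\times Z$ and $\lambda_i>0$ such that

$$
\langle c,x\rangle-v(c)\ge\sum_i\lambda_i\,r(t_i,z_i,x)\qquad\text{for all }x\in X.\tag{4}
$$

We call these a *certificate* for $c$. Taking $x=x_0$ gives $\sum_i\lambda_i\le C$. Taking a robust optimal solution $x^*$ gives $r(t_i,z_i,x^*)=0$ for all $i$.

**Lemma 1** *Let the instance be nondegenerate and $\alpha$-smooth. Any two pairs in a certificate satisfy*

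$$
\operatorname{dist}\Big(\frac{z_i+z_j}2,\operatorname{bd}Z\Big)\le C\min\{d^\alpha,\ d^\beta\|z_i-z_j\|\},\qquad d=\|t_i-t_j\|.
$$

*Proof* Let $m$ be the midpoint and $\varepsilon$ its distance to $\operatorname{bd}Z$. Put $\xi_i=\xi(t_i,x^*)$ and $\theta=\min_{T\times F}\|\xi\|>0$. The point $z_i$ maximizes $\langle\xi_i,\cdot\rangle$ on $Z$, and $Z$ contains the ball of radius $\varepsilon$ about $m$. Therefore

$$
r(t_i,z_j,x^*)=\langle\xi_i,z_i-z_j\rangle=2\langle\xi_i,z_i-m\rangle\ge2\theta\varepsilon.\tag{5}
$$

Adding the same inequality with $i$ and $j$ exchanged gives

$$
4\theta\varepsilon\le\langle\xi_i-\xi_j,z_i-z_j\rangle\le Cd^\beta\|z_i-z_j\|.
$$

This proves the lemma when $\alpha\le1$.

Let $\alpha>1$. The function $r(\cdot,z_j,x^*)$ is nonnegative on $T$ and vanishes at $t_j$. If one of $t_i,t_j$ is interior to $T$, label it $t_j$. The gradient at $t_j$ is then zero. If both lie on the sphere, that gradient is a bounded multiple of $t_j$, and $|\langle t_j,t_i-t_j\rangle|=d^2/2$. In both cases Taylor's formula gives $r(t_i,z_j,x^*)\le Cd^\alpha$, and (5) completes the proof. □

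The next lemma turns a certificate into a regular scenario.

**Lemma 2** *Let the instance be $\alpha$-smooth, $\|c\|\le1$ and $0<h\le1$. Suppose that a certificate for $c$ satisfies*

$$
\|z_i-z_j\|\le\omega(\max\{h,\|t_i-t_j\|\})\qquad\text{for all }i,j.
$$

*Then some $z\in\mathcal Z_{C\omega}$ satisfies $v(c)-v_z(c)\le C\min\{h^\alpha,h^\beta\omega(h)\}$.*

*Proof* If the certificate is empty, any scenario will do. Otherwise, take a maximal $h$-separated subset of $\operatorname{bd}T$ and extend it to a maximal $h$-separated subset $N$ of $T$. Consider any weights $\pi_s(t)\ge0$, $s\in N$, that sum to one and vanish when $\|s-t\|>4h$. Put

$$
\mu_s=\sum_i\lambda_i\pi_s(t_i),\qquad \bar z(s)=\frac1{\mu_s}\sum_i\lambda_i\pi_s(t_i)z_i\quad\text{if }\mu_s>0.
$$

For distinct nodes of positive mass,

$$
\|\bar z(s)-\bar z(s')\|\le\omega(\|s-s'\|+8h)\le9\omega(\|s-s'\|).
$$

Extend each coordinate of $\bar z$ to $T$ with the same modulus, by McShane's theorem [12], and project onto $Z$. This gives $\bar z\in\mathcal Z_{C\omega}$. Moreover,

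$$
\|\bar z(s)-z_i\|\le8\omega(h)\qquad\text{whenever }\pi_s(t_i)>0.\tag{6}
$$

We make two choices of weights.

*The bound $h^\alpha$.* We claim that, for every $t\in T$ and every unit vector $e$, some $s\in N$ satisfies

$$
\|s-t\|\le4h,\qquad\langle e,s-t\rangle\ge-\tfrac92h^2.\tag{7}
$$

If $t+he\in T$, take a node within distance $h$ of that point. Otherwise, choose $t'\in[t,t+he]\cap\operatorname{bd}T$ and write $e=\gamma t'+e'$ with $e'\perp t'$. Put $t''=t'$ if $e'=0$, and $t''=\sqrt{1-h^2}\,t'+he'/\|e'\|$ otherwise. Take $s\in N\cap\operatorname{bd}T$ within distance $h$ of $t''$. Then

$$
\|s-t'\|\le3h,\qquad \langle e',s-t'\rangle\ge0,\qquad |\langle t',s-t'\rangle|=\tfrac12\|s-t'\|^2.
$$

Since $\langle e,t'-t\rangle\ge0$, this proves (7).

By separation, (7) allows us to choose weights with $\|\sum_s\pi_s(t)s-t\|\le\frac92h^2$. Hölder continuity if $\alpha\le1$, or Taylor's formula if $\alpha>1$, gives

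$$
r(t_i,z_i,x)\ge\sum_s\pi_s(t_i)r(s,z_i,x)-Ch^\alpha\qquad(x\in X).
$$

As $r$ is affine in $z$, the right side of (4) is at least $\sum_s\mu_s r(s,\bar z(s),x)-Ch^\alpha$. Hence $v_{\bar z}(c)\ge v(c)-Ch^\alpha$.

*The bound $h^\beta\omega(h)$.* Now take $\pi_s(t)$ proportional to $\max\{2h-\|t-s\|,0\}$. The normalizing sum is at least $h$ and has at most $5^k$ nonzero terms, so each $\pi_s$ is $C/h$-Lipschitz. With $\bar z$ built from these weights, define

$$
z(t)=\sum_s\pi_s(t)\bar z(s).
$$

Let $d=\|t-t'\|$. For $d\le h$ we have $\|z(t)-z(t')\|\le C\omega(h)d/h\le C\omega(d)$. For $d>h$, the bound $C\omega(d)$ follows from $\|z(t)-\bar z(t)\|\le C\omega(h)$. Thus $z\in\mathcal Z_{C\omega}$.

By construction, $\sum_i\lambda_i\pi_s(t_i)(\bar z(s)-z_i)=0$ for each $s$. Consequently,

$$
\sum_i\lambda_i\big[r(t_i,z_i,x)-r(t_i,z(t_i),x)\big]
=\sum_{s,i}\lambda_i\pi_s(t_i)\big\langle\xi(t_i,x)-\xi(s,x),\bar z(s)-z_i\big\rangle .
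$$

By (6), the absolute value of this sum is at most $Ch^\beta\omega(h)$. Now (4) gives $v_z(c)\ge v(c)-Ch^\beta\omega(h)$. The better of the two scenarios proves the lemma. □

**Theorem 1**

(i) *For every nondegenerate $2$-smooth instance there is $C$ such that*
$$\Gamma(C\omega)\le C\,\ell_Z(\omega)^2\qquad\text{for every modulus }\omega.$$

(ii) *Let $Z$ be $p$-uniformly convex and let the instance be $\alpha$-smooth. If $p<\infty$, assume also that it is nondegenerate. For $0<\sigma\le\kappa/p$, we have $\Gamma(\omega_{L,\sigma})=0$ for all large $L$. For $\kappa/p<\sigma\le1$,*
$$\Gamma(\omega_{L,\sigma})\le CL^{-\kappa/(\sigma-\kappa/p)}\qquad(L\ge1).$$

*Proof* (i) By (3), we may assume $\ell_Z(\omega)<1$. Fix $h\in(\ell_Z(\omega),1]$. Lemma 1 provides $C_1\ge1$ such that

$$
\|z_i-z_j\|\le w_Z(d^2),\qquad d=C_1\max\{h,\|t_i-t_j\|\}.
$$

If $d\le1$, then $w_Z(d^2)<\omega(d)$ by (2). If $d>1$, then $w_Z(d^2)\le\operatorname{diam}Z\le Cw_Z(1)\le C\omega(d)$. So Lemma 2 applies with a constant multiple of $\omega$ and gives $\Gamma(C\omega)\le Ch^2$. Let $h$ decrease to $\ell_Z(\omega)$.

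(ii) If $p<\infty$, Lemma 1 gives

$$
\|z_i-z_j\|^p\le C\min\{\|t_i-t_j\|^\alpha,\ \|t_i-t_j\|^\beta\|z_i-z_j\|\}.
$$

Since $\beta/(p-1)=\beta p'/p$, it follows that $\|z_i-z_j\|\le C_1\|t_i-t_j\|^{\kappa/p}$. If $p=\infty$, we use $\|z_i-z_j\|\le C_1:=\operatorname{diam}Z$ instead.

For $\sigma\ge\kappa/p$ and $h\in(0,1]$, Lemma 2 therefore applies to $\omega(d)=C_1h^{\kappa/p-\sigma}d^\sigma$. Its error is at most $C\min\{h^\alpha,h^{\beta+\kappa/p}\}$. This is at most $Ch^\kappa$, because either $\kappa=\alpha$, or $\kappa=\beta p'=\beta+\kappa/p$.

If $\sigma>\kappa/p$, choose $h$ so that the resulting Hölder constant $Ch^{\kappa/p-\sigma}$ equals $L$. This is possible for large $L$, and (3) covers the remaining $L\ge1$. If $\sigma=\kappa/p$, let $h\to0$. Smaller $\sigma$ follow because $T$ is bounded. □

For one fixed objective there is always a Lipschitz worst-case scenario: merge the pairs of a certificate that have the same index, and extend from the resulting finite set. The objectives in the lower bounds must therefore depend on the modulus. The constraints will not.

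## 3 Extremal instances

Both constructions have the following form. Let $f_0,\dots,f_{n-1}$ be continuous on $T\times Z$ and affine in $z$, and put $f_y=f_0+\sum_{j\ge1}y_jf_j$. Let $Y$ be a box centered at the origin. Consider the constraints

$$
\tau\ge f_y(t,z(t))\quad(t\in T),\qquad y\in Y,\qquad|\tau|\le B,\tag{8}
$$

where $B$ exceeds the maximum of $|f_y|$ on $Y\times T\times Z$. They have a Slater point, so they form an instance.

**Lemma 3** *Fix $(t^\pm,z^\pm)\in T\times Z$, and let a bar denote the average of a function over these two points. Suppose that for every $z\in\mathcal Z_\omega$ there is $y\in Y$ such that*

$$
f_y(t,z(t))\le\bar f_y-\eta\qquad\text{for all }t\in T,
$$

*where $\eta>0$. Then $\Gamma(\omega)\ge\eta/C$, with $C$ depending only on the instance.*

*Proof* Use the objective $\tau-\sum_{j\ge1}y_j\bar f_j$, whose norm is bounded independently of the two points. Robust feasibility implies $\tau\ge\bar f_y$, so the robust value is at least $\bar f_0$. In scenario $z$, take the given $y$ and $\tau=\max_t f_y(t,z(t))$. This point is feasible and has value at most $\bar f_0-\eta$. □

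The hypothesis of Lemma 3 is unaffected by adding a constant to $f_y$.

**Theorem 2** *Let $Z\subset\mathbb R^q$, $q\ge2$, be any convex body. There are a nondegenerate instance with polynomial coefficients and $2q+3$ variables, and a constant $C$, such that*

$$
\Gamma(\omega/C)\ge\ell_Z(\omega)^2/C\qquad\text{for every modulus with }\omega(1)\ge C.
$$

*Proof* Write $t=(u,t')$, where $u$ is the first coordinate. Put $\epsilon=1/(16\sqrt q)$. Choose a finite $\epsilon$-net $\nu_1,\dots,\nu_J$ of the unit sphere of $\mathbb R^q$, and distinct points $u_1,\dots,u_J\in[-\frac12,\frac12]$. There is a polynomial curve $g:[-1,1]\to\mathbb R^q$ with

$$
\|g\|\ge\tfrac12,\qquad g(u_j)=\nu_j,\qquad g'(u_j)=0.
$$

Indeed, the sphere is connected, so it carries a smooth curve equal to $\nu_j$ near each $u_j$. Approximate this curve in the $C^1$ norm by a polynomial, and correct the finitely many values and derivatives by Hermite interpolation. Fix $K$ such that

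$$
|\langle g(u)-\nu_j,z\rangle|\le K(u-u_j)^2\qquad\text{for all }j,\ u\in[-1,1],\ z\in Z.
$$

In (8), let $y=(y',y'',y_1,y_2)\in\mathbb R^q\times\mathbb R^q\times\mathbb R^2$ and

$$
f_y(t,z)=\langle g(u)+y'+uy'',z\rangle+y_1u+y_2\|t\|^2 .
$$

Bound the coordinates of $y'$ and $y''$ by $2\epsilon$, and bound $y_1,y_2$ by a sufficiently large constant. Then $\|g(u)+y'+uy''\|\ge\frac14$, so the instance is nondegenerate.

Put $\Lambda=2K+13$ and $\tilde\omega=\omega/\Lambda$, and suppose that $\omega(1)\ge\Lambda/\epsilon$. Let $d\in(0,1]$ satisfy $\omega(d)\le w_Z(d^2)$. There are points $z^\pm=m\pm\frac\Delta2e$ in $Z$, with $\|e\|=1$ and $\Delta\ge\omega(d)$, whose midpoint is within $d^2$ of a boundary point. An outer unit normal $\nu$ at that boundary point satisfies

$$
\langle\nu,m\rangle\ge H-d^2,\qquad H=\max_{z\in Z}\langle\nu,z\rangle .
$$

Choose $j$ with $\|\nu-\nu_j\|\le\epsilon$, and set

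$$
t^0=(u_j,0),\qquad t^\pm=(u_j\pm d/2,0),\qquad\gamma=d/\tilde\omega(d).
$$

Concavity gives $\gamma\le1/\tilde\omega(1)\le\epsilon$.

Given a scenario in $\mathcal Z_{\tilde\omega}$, let $\zeta$ be its value at $t^0$. Take $y''=\gamma e$ and $y'=\nu-\nu_j-u_j\gamma e$. Choose $y_1,y_2$ so that, up to an additive constant, $f_y$ equals

$$
\varphi(t,z)=\langle\nu,z\rangle+\langle g(u)-\nu_j,z\rangle+\gamma(u-u_j)\langle e,z-\zeta\rangle-(K+1)\|t-t^0\|^2 .
$$

The numbers $y_1,y_2$ are bounded in terms of $K$ and $Z$, so $y\in Y$.

Let $s=\|t-t^0\|$. Since $\tilde\omega(s)\le\tilde\omega(d)\max\{1,s/d\}$, along the scenario we have

$$
\varphi(t,z(t))\le H+\gamma s\,\tilde\omega(s)-s^2\le H+d^2 .
$$

On the other hand, $\gamma\Delta\ge\Lambda d$. The average over $(t^\pm,z^\pm)$ therefore satisfies

$$
\bar\varphi\ge H-d^2+\frac{\gamma d\Delta}4-\frac{(2K+1)d^2}4\ge H+2d^2 .
$$

Lemma 3 gives $\Gamma(\omega/\Lambda)\ge d^2/C$. Take the supremum over $d$ and enlarge $C$, noting that $\Gamma$ can only increase when the modulus decreases. □

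Thus polynomial data behave no better, in the worst case, than data with Lipschitz gradients. We next show that all the regimes in (1) occur.

**Theorem 3** *Let $2\le p\le\infty$ and $0<\alpha\le2$ satisfy $\kappa<p$, and let $Z=\{z\in\mathbb R^2:\|z\|_p\le1\}$. There is a nondegenerate $\alpha$-smooth instance with seven variables such that, for every $\sigma\in(\kappa/p,1]$,*

$$
\Gamma(\omega_{L,\sigma})\ge C^{-1}L^{-\kappa/(\sigma-\kappa/p)}\qquad(L\ge1).
$$

*Proof* We shall construct $\alpha$-smooth functions $\chi,\psi$ on $[-1,1]$, a constant $Q\ge1$, and a geometric sequence of numbers $\delta\in(0,1)$ tending to zero. For each such $\delta$ put

$$
\eta=\delta^\kappa,\qquad\Delta=\eta^{1/p},\qquad\rho=\eta^{1/p'},\qquad R=(4Q\rho)^{p'-1}=(4Q)^{p'-1}\Delta .
$$

Note that $\rho\Delta=\eta$. For each $\delta$ we require a point $u_0$ with $u_0\pm\delta\in[-1,1]$, and functions

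$$
S\in\operatorname{span}\{1,\psi\},\qquad D\in\operatorname{span}\{1,u,\chi\},
$$

whose coefficients are bounded independently of $\delta$, such that:

(a) $S(u_0\pm\delta)=\pm4\rho$, $\ D(u_0\pm\delta)\le\eta$, and $D\ge0$;

(b) $|S(u)|\le4Q\rho$ if $|u-u_0|\le Q\delta$;

(c) $|S(u)|^{p'}+R|S(u)|\le D(u)$ if $|u-u_0|>Q\delta$.

*Step 1: these properties imply the theorem.* Write $t=(u,t')$. In (8), take a sufficiently large box $Y$ and

$$
f_y(t,z)=z_1+y_1u+y_2\chi(u)+y_3\psi(u)+y_4z_2+y_5\psi(u)z_2+y_6\|t'\|^\kappa .
$$

The last term is zero if $k=1$. The instance is $\alpha$-smooth because $\alpha\le\kappa\le2$. It is nondegenerate because $\partial f_y/\partial z_1=1$.

Given $L\ge1$, take the largest $\delta$ in the sequence for which

$$
8Q^2L\delta^\sigma\le\Delta.\tag{9}
$$

As the sequence is geometric, $\delta\ge C^{-1}L^{-1/(\sigma-\kappa/p)}$.

Let $P$ be the projection of $\mathbb R$ onto $[-R,R]$. For a scenario in $\mathcal Z_{\omega_{L,\sigma}}$, put $\zeta=P(z_2(u_0,0))$ and

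$$
\varphi(t,z)=z_1-1+S(u)(z_2-\zeta)-D(u)-2(4Q)^{p'}\|t'\|^\kappa .
$$

Since $|\zeta|\le1$, this is some $f_y$ with $y\in Y$, up to an additive constant. Take $t^\pm=(u_0\pm\delta,0)$ and $z^\pm=(1-\eta,\pm\Delta)\in Z$. Property (a) gives $\bar\varphi\ge-\eta+4\eta-\eta=2\eta$.

We show that $\varphi\le\eta$ along the scenario. Hölder's inequality gives

$$
z_1-1+s|z_2|\le s^{p'}\qquad(z\in Z,\ s\ge0).\tag{10}
$$

In particular, $z_1-1+S(z_2-\zeta)\le|S|^{p'}+R|S|$. If $|u-u_0|>Q\delta$, then $\varphi\le0$ by (c). If $|u-u_0|\le Q\delta$ and $\|t'\|>\delta$, then (b) gives $|S|^{p'}+R|S|\le2(4Q)^{p'}\eta$, and again $\varphi\le0$.

In the remaining region, $\|t-(u_0,0)\|\le2Q\delta$, and

$$
z_1-1+S(u)(z_2-Pz_2)\le0 .
$$

This is immediate if $|z_2|\le R$. Otherwise, (b) and (10) bound the left side by $(4Q\rho)^{p'}-4Q\rho R=0$. As $P$ is nonexpansive, (9) now yields

$$
\varphi(t,z(t))\le|S(u)|\,|Pz_2(t)-\zeta|\le4Q\rho L(2Q\delta)^\sigma\le\rho\Delta=\eta .
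$$

Lemma 3 gives $\Gamma(\omega_{L,\sigma})\ge\delta^\kappa/C$, as required.

Steps 2–4 construct the functions. They cover all cases with $\kappa<p$.

*Step 2: the case $\alpha\le1$.* Here $\kappa=\alpha p'<2$. Put $u_j=4^{-j}$ and $\delta_j=u_j^{2/\kappa}$, keeping only those large $j$ for which $\delta_j\le u_j/8$ and $192\delta_j^2\le\delta_j^\kappa$. Let $\psi_0$ be the odd function equal to $\min\{u,2-u\}$ on $[0,2]$ and to zero on $[2,\infty)$. Define

$$
\chi(u)=u^2,\qquad\psi(u)=\sum_j\delta_j^\alpha\,\psi_0\Big(\frac{u-u_j}{\delta_j}\Big).
$$

The summands are uniformly $\alpha$-Hölder and are supported in the disjoint intervals $[\frac34u_j,\frac54u_j]$. Hence $\psi$ is $\alpha$-Hölder.

For $\delta=\delta_j$, take $u_0=u_j$, $Q=2$, $S=4\psi$ and $D=192(u-u_j)^2$. Then $\eta=u_j^2$ and $\rho=\delta_j^\alpha$, and (a) and (b) hold. For (c), it suffices to consider $u$ in the support of a summand with index $i\ne j$. With $m=\max\{u_i,u_j\}$,

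$$
|u-u_j|\ge m/2,\qquad|S(u)|\le4m^{2/p'},\qquad R\le8m^{2/p}.
$$

Thus $|S|^{p'}+R|S|\le48m^2\le D(u)$.

*Step 3: the case $\alpha>1$, $\kappa<2$.* Take $\psi(u)=u$ and $S(u)=4\rho(u-u_0)/\delta$. Since $\kappa\ge p'$, we have $\rho\le\delta$, so the coefficients of $S$ are bounded. Property (b) and the first part of (a) hold. If $|u-u_0|=s\delta$ with $s>Q$, then

$$
|S|^{p'}+R|S|\le2(4s)^{p'}\eta\le32s^{p'}\eta\le32|u-u_0|^\kappa.\tag{11}
$$

Let $E=\bigcup_{i\ge1}\{u:4^{-i}\le|u|\le2\cdot4^{-i}\}$, and let $\chi$ be a second primitive of $|u|^{\kappa-2}\mathbf 1_E(u)$. As $1<\kappa<2$, this function is convex and $\kappa$-smooth, hence $\alpha$-smooth. For $\delta=4^{-j}$, $j\ge1$, take $u_0=3\delta$, $Q=96$ and $D=4096D_0$, where

$$
D_0(u)=\chi(u)-\chi(u_0)-\chi'(u_0)(u-u_0).
$$

Then $D_0\ge0$, and $D_0$ vanishes on $[2\delta,4\delta]$. This proves (a).

If $|u-u_0|>96\delta$, then $|u|\ge|u-u_0|/2>48\delta$. Choose $m=4^{-i}\in(|u|/16,|u|/4]$. The interval $\operatorname{sign}(u)[m,2m]$ lies in $E$, between $u_0$ and $u$, at distance at least $|u|/2$ from $u$. Taylor's formula with integral remainder gives

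$$
D_0(u)\ge\frac{|u|}2\cdot\frac{|u|}{16}\cdot|u|^{\kappa-2}\ge\frac{|u-u_0|^\kappa}{128}.
$$

Together with (11), this proves (c).

*Step 4: the case $\kappa=2<p$.* Keep $\psi$, $S$ and the sequence of Step 3, and take $u_0=0$ and $D=\chi=u^2$. Properties (a) and (b) hold. Since $p'<2$, we may take $Q=32^{1/(2-p')}$. For $s>Q$ we have $32s^{p'}\eta\le s^2\eta=D(u)$, so the first two inequalities of (11) give (c). □

## 4 Robust moment cones and Farkas' lemma

For a scenario $z$, let $M(z)$ be the convex cone generated by $(0_n,-1)$ and the coefficient vectors $(a,b)$ of its constraints, including those that describe $X$. The analogue of the robust moment cone of [9] is

$$
M_\omega=\bigcup_{z\in\mathcal Z_\omega}M(z).
$$

As in [9, Theorem 2 and Corollary 3], duality can be expressed through this cone.

**Proposition 1** *For any instance and modulus, the following are equivalent:*

(i) *$\inf(RSP)=\max(ODP_\omega)$ for all $c$, that is, $\Gamma(\omega)=0$.*

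(ii) *Whenever $\langle c,x\rangle\ge b$ holds on $F$, there is $z\in\mathcal Z_\omega$ with $(c,b)\in M(z)$.*

(iii) *$M_\omega$ is convex.*

*Proof* By linear SIP duality and (3),

$$
M_\omega=\Big\{(c,b):\ b\le\max_{z\in\mathcal Z_\omega}v_z(c)\Big\}.
$$

The constant scenarios supply every constraint of $(RSP)$. The same duality therefore gives $\operatorname{co}M_\omega=\{(c,b):b\le v(c)\}$. Each of the three statements says that these two sets coincide. □

We can now identify the perturbation sets for which the robust Farkas lemma holds with uniformly regular scenarios.

**Corollary 1** *Let $Z\subset\mathbb R^q$, $q\ge2$, be a convex body. Let $\mathcal I$ be either the class of nondegenerate $2$-smooth instances with perturbation set $Z$, or its subclass with polynomial coefficients.*

(i) *Every instance in $\mathcal I$ has a modulus $\omega$ for which $M_\omega$ is convex if and only if $Z$ is strictly convex.*

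(ii) *Let $0<\sigma\le1$. Every instance in $\mathcal I$ has an $L$ for which $M_{\omega_{L,\sigma}}$ is convex if and only if $Z$ is $(2/\sigma)$-uniformly convex.*

(iii) *If $Z$ is not strictly convex, then $\Gamma(\omega_{L,1})=O(L^{-2})$ for every instance in $\mathcal I$, and some polynomial instance has a gap of exactly this order.*

*Proof* If $\ell_Z(\omega)=0$, Theorem 1(i) shows that each instance in $\mathcal I$ has zero gap for some multiple of $\omega$. Conversely, suppose that the instance of Theorem 2 has $\Gamma(\omega)=0$. Its gap then vanishes for all larger multiples of $\omega$, so $\ell_Z$ vanishes at a sufficiently large multiple.

Now $\ell_Z(\omega)=0$ means that $w_Z(d^2)<\omega(d)$ on $(0,1]$. Such a modulus exists exactly when $w_Z(d^2)\to0$ as $d\to0$: take the least concave majorant and add $d$. A modulus of the form $Ld^\sigma$ exists exactly when $w_Z(\varepsilon)=O(\varepsilon^{\sigma/2})$. Proposition 1 now gives (i) and (ii).

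In (iii), $w_Z(0)>0$, and

$$
w_Z(0)/L\le\ell_Z(\omega_{L,1})\le\operatorname{diam}Z/L\qquad\text{for }L\ge\operatorname{diam}Z.
$$

Theorems 1(i) and 2 complete the proof. □

## 5 Conclusion

For nondegenerate smooth data indexed by a ball, the geometry of the perturbation set determines how far robust duality can be strengthened by requiring regular scenarios. Ellipsoids admit uniformly Lipschitz worst-case scenarios. In dimension at least two, $\ell_p$ balls with $2<p<\infty$ guarantee the Hölder exponent $2/p$ and no larger one, while boxes guarantee no common modulus of continuity. Beyond these thresholds, the upper and lower bounds on the gap agree up to constants.

The constants depend on the instance. For data of smoothness less than two, sharpness was proved for $\ell_p$ balls, and not for each individual convex body. The upper bounds for $\alpha>1$ use the smooth boundary of the index set, and we have not determined the optimal rates for index sets with corners.
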